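# OUTLIER REJECTION AT THE CHI-SQUARED CUTOFF IN HIGH DIMENSION: SHARP LIMITS ON SAMPLE SIZE AND DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Consider $n\ge p$ points in dimension $p\to\infty$. At most a fixed fraction $\varepsilon<1/2$ are outliers, and the rest are normal with unknown location and covariance. We determine when any procedure can place all but $o(n)$ of the points on the correct side of a chi-squared cutoff for their *true* squared distances, allowing a zone of indecision of width $O(\sqrt p)$. If $J$ bounds the mutual information between the outliers and the good points, this is possible if and only if $p\{n+\min(J,p^2)\}/n^2\to0$. Thus: (1) for outliers independent of the good data, $n/p\to\infty$ is necessary and sufficient; (2) for unrestricted outliers, the condition is $n/p^{3/2}\to\infty$; (3) when the condition holds, the infimum width of the zone is $2\Phi^{-1}(1/\{2(1-\varepsilon)\})$ standard deviations, as in a univariate location problem. The rule that attains these limits is affine invariant. It uses a random split of the data and the bounds $\varepsilon$ and $J$, and it requires exhaustive search.

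*Key words and phrases.* Asymptotic rejection probability, Mahalanobis distance, masking, mutual information, swamping.

## 1. Introduction

Rocke (1996) showed that a high breakdown point does not ensure that an estimator of multivariate location and shape rejects outliers. Squared distances of normal data have mean $p$ and standard deviation $\sqrt{2p}$, yet the usual $S$-estimators give weight to points out to $kp$, with $k>1$ fixed. He introduced the asymptotic rejection probability (ARP) to measure this defect, and constructed estimators whose rejection point stays at a fixed $\chi^2_p$ quantile [see also Maronna and Yohai (2017)]. Cutoffs for robust distances have since been calibrated by Hardin and Rocke (2005) and Cerioli (2010), and for diagonal distances by Ro, Zou, Wang and Yin (2015). The distance at which particular rules stop masking was studied by Davies and Gather (1993) and Becker and Gather (1999, 2001).

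The ARP concerns estimated distances in clean data. What one wants is to reject, in contaminated data, the points whose true distances exceed the cutoff. This calls for relative accuracy $p^{-1/2}$, including at points placed so as to defeat the estimator.

Known estimation bounds do not give that accuracy. The minimax error for a covariance matrix in operator norm has order $\varepsilon+\sqrt{p/n}$ [Chen, Gao and Ren (2018)], which permits errors of order $\varepsilon p$ in squared distances. Bounds of constant order in Frobenius norm [Diakonikolas et al. (2019)] need order $p^2$ observations, and still permit errors of order $p$ at outliers. Even robust testing of a given covariance matrix in that norm needs order $p^2$ observations [Diakonikolas and Kane (2021)].

This paper determines when the goal can be reached, for normal good data and up to a vanishing fraction of the points. Let $J$ bound the mutual information between the outliers and the good points. The answer is governed by

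$$\Lambda=\frac{p\,(n+J_*)}{n^2},\qquad J_*=\min(J,p^2).\tag{1.1}$$

If $\Lambda\to0$, the resolution is that of a univariate median. Otherwise no rule resolves distances on the $\chi^2$ scale. In particular, independent outliers can be rejected with far fewer observations than are needed to estimate the covariance matrix in Frobenius norm.

The closest earlier separation between independent and dependent outliers is that of Canonne, Hopkins, Li, Liu and Narayanan (2023), for testing a mean with known covariance. They also split the sample to preserve independence. Our flagging step follows the filtering principle of Diakonikolas et al. (2019). Measuring dependence by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017). Appending undetectable points to a sample is related to the sample amplification of Axelrod, Garg, Sharan and Valiant (2020).

## 2. Masking, swamping and dependence

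DEFINITION 1. The class $\mathcal P(\varepsilon,J)$ consists of the following models for $x_1,\dots,x_n\in\mathbb R^p$. There is a fixed, unknown set $\mathcal O$ of at most $\varepsilon n$ indices. The *good points* $x_i$, $i\notin\mathcal O$, are independent $N(\mu,\Sigma)$, with $\mu$ and the nonsingular $\Sigma$ unknown. The *outliers* $x_i$, $i\in\mathcal O$, are arbitrary random vectors. The mutual information between the collection of outliers and the collection of good points is at most $J\in[0,\infty]$ nats.

The case $J=0$ includes every fixed configuration of outliers, shift outliers and, given the labels, the gross error model. The case $J=\infty$ allows the outliers to be any function of the good data. Write

$$D_i=(x_i-\mu)^\top\Sigma^{-1}(x_i-\mu),\qquad z_i=(D_i-p)/\sqrt{2p}.$$

DEFINITION 2. A *rule* is a possibly randomized map from the sample to a set of rejected indices. Fix $a<b$. A point is *swamped* if it is good, has $z_i\le a$ and is rejected. A point, good or not, is *masked* if it has $z_i\ge b$ and is accepted. A sequence of rules *separates $a$ from $b$* if the expected number of swamped or masked points is $o(n)$, uniformly over $\mathcal P(\varepsilon,J)$.

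THEOREM 1. *Fix $0<\varepsilon<1/2$ and $a<b$, and put $\beta=\Phi^{-1}(1/\{2(1-\varepsilon)\})$. Let $p\to\infty$, with $n\ge p$ and $J$ depending on $p$.*

(i) *If $\Lambda\to0$ and $b-a>2\beta$, there is an affine invariant rule that separates $a$ from $b$. For uncontaminated data, the fraction that it rejects tends in probability to $1-\Phi((a+b)/2)$.*

(ii) *If $b-a<2\beta$, no rule separates $a$ from $b$.*

(iii) *If $\Lambda$ does not tend to zero, no rule separates $a$ from $b$, however large $b-a$ is.*

Part (i) is proved in Section 3, and parts (ii) and (iii) in Section 4. Table 1 gives special cases.

TABLE 1

| Dependence of the outliers | Necessary and sufficient condition |
|---|---|
| $J=O(n)$, including independence | $n/p\to\infty$ |
| $J=p^{1+2u}$, $0\le u\le1/2$ | $n/p^{1+u}\to\infty$ |
| Unrestricted | $n/p^{3/2}\to\infty$ |

REMARK 1. The number $\beta$ is the minimax bias for a univariate normal location parameter, which the median attains [Huber (1964)]. For $\varepsilon=0.2$ it is $0.32$. When $\Lambda\to0$, a rule with ARP $0.01$, that is, with cutoff $2.33$, can therefore reject almost all points with $z_i\ge2.65$ and keep almost all good points with $z_i\le2$.

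## 3. A rule that attains the limits

The rule does not rely on one estimate of shape. It keeps a large family of candidate distance functions. Every candidate is accurate at almost all good points, and one candidate, which cannot be identified, is exact at all the outliers. A set of points that some candidate moves outward must then consist mostly of outliers.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and put

$$\varepsilon'=\frac{\varepsilon+1/2}{2},\qquad \delta^2=\frac pn,\qquad r^2=1+\frac{J_*}{n},\qquad s^2=r^2\Bigl(1+\frac n{p^2}\Bigr).$$

For $x\in\mathbb R^p$ let $\tilde x=(1,x^\top)^\top$, and for a set $A$ of indices let $M_A=|A|^{-1}\sum_{i\in A}\tilde x_i\tilde x_i^\top$. Then $\tilde x^\top M_A^{-1}\tilde x$ is one plus the classical squared distance of $x$ from the points in $A$. The quantity to be estimated is $w_i=1+D_i$.

For $v\in\mathbb R^{p+1}$ define

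$$\|v\|_*=\inf\{\|y\|_\infty/\delta+\|z\|_2:\ v=y+z\}.$$

This is a symmetric gauge function, and $\|v\|_\infty\le\|v\|_*\le\|v\|_2$. For positive definite $P$ and $Q$, let $\Delta(P,Q)$ be the gauge of the vector of logarithms of the eigenvalues of $P^{-1}Q$. It is invariant under congruence. It is also a metric, since the logarithms of the singular values of a product are majorized by the sum of those of the factors [Bhatia (1997), Chapters III and IV].

### 3.1. *The procedure*

Fix $0<\eta<1$ and constants $C_1,C_2,C_3$. Split the indices at random into halves whose sizes differ by at most one. Use one half, of size $n_1$, for training and the other for testing, and then exchange the roles. Choices among subsets are made in a fixed order of the index sets.

1. Call a training set $A$ *stable* if $|A|\ge(1-\varepsilon')n_1$ and every $A'\subset A$ with $|A'|\ge(1-2\varepsilon')n_1$ has $M_{A'}$ nonsingular and $\Delta(M_A,M_{A'})\le2C_1$. Let $A_0$ be the first stable set, and put $q_0(x)=\tilde x^\top M_{A_0}^{-1}\tilde x$. If there is no stable set, flag all test points and stop.

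2. A *candidate* is a function $q(x)=\tilde x^\top Q\tilde x$, with $Q$ symmetric, such that $\|M_A^{1/2}QM_A^{1/2}-I\|_F\le C_2r$ for some stable $A$. For a test point $i$, put
$$R_i(q)=\frac{q(x_i)}{q_0(x_i)}-\operatorname{med}_j\frac{q(x_j)}{q_0(x_j)},$$
where medians are over the test half.

3. If there are a candidate $q$ and a nonempty set $F$ of unflagged test points with $R_i(q)\ge C_3s/\sqrt{\eta|F|}$ for all $i\in F$, *flag* the points of $F$. Repeat until there is no such pair.

4. Put $\hat w_i=(p+1)\,q_0(x_i)/\operatorname{med}_jq_0(x_j)$.

The rule with cutoff $z$ rejects the flagged points and those with $\hat w_i>p+1+z\sqrt{2p}$. Step 4 is the median scaling of Rocke (1996). For each split, every step is affine invariant.

THEOREM 2. *Let $0<\varepsilon<1/2$ and $0<\eta<1$. There are constants $C_1,C_2,C_3$ and $C$, depending only on $\varepsilon$ and $\eta$, such that the following holds when $p\ge C$ and $n\ge Cp$. For every model in $\mathcal P(\varepsilon,J)$, with probability at least $1-\eta$:*

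(a) *at most $\eta n$ good points are flagged, and none is flagged if $\mathcal O$ is empty;*

(b) *for every $k\ge1$, with $t_k=1+Cp^{-1/2}+Csk^{-1/2}$, at most $k$ unflagged points have $w_i>t_k\hat w_i$, and at most $k$ good points have $\hat w_i>t_kw_i$.*

For example, let $J\le n$ and $Cp\le n\le p^2$, and take $k=p$. Then at most $p$ accepted points lie more than $O(\sqrt p)$ beyond the cutoff, although there may be $\varepsilon n$ outliers.

The proof uses three lemmas, which are proved in the Appendix. By invariance we take $\mu=0$ and $\Sigma=I$. We condition on a split for which each half has outlier fraction at most $\varepsilon'$; this fails with probability exponentially small in $n$. The letters $c$ and $C$ denote positive constants depending only on $\varepsilon$ and $\eta$.

Where needed, a $p\times p$ matrix is regarded as the lower right block of a $(p+1)\times(p+1)$ matrix. Let $I_0=\operatorname{diag}(0,I_p)$. For symmetric $Q$ put

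$$\gamma(Q)=\operatorname{tr}(I_0Q)/p,\qquad e_i(Q)=\tilde x_i^\top Q\tilde x_i/w_i-\gamma(Q).$$

The map $e_i$ is linear, and $e_i(I)=0$. Sums written $\sum'$ are over the good test points.

LEMMA 1. *There is a $C_1$ such that, with probability at least $1-3e^{-n}$, every set $A$ of at least $(1-2\varepsilon')n_1$ good training points satisfies $\Delta(M_A,I)\le C_1$.*

LEMMA 2. (a) *With probability at least $1-2e^{-cp}$, all symmetric $Q$ satisfy $\sum'e_i(Q)^2\le C(1+n/p^2)\|Q\|_F^2$.*

(b) *Let $Q=\operatorname{diag}(\operatorname{tr}E/p,E)$, with $E$ a fixed symmetric $p\times p$ matrix. For $t>0$, with probability at least $1-e^{-t}$, we have $\sum'e_i(Q)^2\le C\|E\|^2(n+t)/p$.*

LEMMA 3. *Let $S$ be the covariance matrix of the good training points, with their number as divisor. Let $f(S)$ be its inverse after eigenvalues below $e^{-C_1}$ have been raised to that value. Then $\mathrm Ef(S)=c_*I_0$, with $c\le c_*\le C$. If $\Pi_V$ is the orthogonal projection onto a fixed $d$-dimensional space $V$ of symmetric matrices, then*

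$$\Pr\bigl(\|\Pi_V(f(S)-c_*I_0)\|_F>C\sqrt{(d+t)/n}\bigr)\le e^{-t}.$$

PROOF OF THEOREM 2. We use the following consequence of the data processing inequality. Suppose two random objects have mutual information at most $J$, and an event has probability at most $e^{-t}$ under the product of their laws. Then

$$\text{its probability under their joint law is at most }(J+\ln2)/t.\tag{3.1}$$

When $J<p^2$ we take $t=20(J+n)/\eta$, so that this bound is at most $\eta/20$ and $t\le Cnr^2$. The other exceptional events below have arbitrarily small probability for suitable $C$, so the total over both halves is at most $\eta$.

*Stable sets.* Let $G$ be the set of good training points. On the event of Lemma 1, $G$ is stable. Any stable $A$ has $|A\cap G|\ge(1-2\varepsilon')n_1$, so

$$\Delta(M_A,I)\le\Delta(M_A,M_{A\cap G})+\Delta(M_{A\cap G},I)\le3C_1.\tag{3.2}$$

In particular, the eigenvalues of $M_A$ lie in $[c,C]$. So do $\gamma_0=\gamma(M_{A_0}^{-1})$ and $q_0(x_i)/w_i$, for every $i$.

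*One candidate is exact at the outliers.* Let $V$ be spanned by $I_0$ and the matrices $\tilde x_i\tilde x_i^\top$ of the test outliers. Its dimension is at most $n$. The lower right block of $M_G^{-1}$ is $S^{-1}=f(S)$, and the first row has norm at most $C$. Hence

$$\|\Pi_V(M_G^{-1}-c_*I)\|_F\le C+\|\Pi_V(f(S)-c_*I_0)\|_F\le Cr.$$

For $J<p^2$, the last inequality follows from Lemma 3 and (3.1), applied to the good training points and the test outliers. For $J\ge p^2$, it follows from Lemma 3 applied to the whole space of symmetric matrices, with $t=n$.

We may therefore fix $C_2$ so that

$$Q^*=M_G^{-1}-\Pi_V(M_G^{-1}-c_*I)$$

defines a candidate $q^*$. Since $Q^*-c_*I$ is orthogonal to $V$,

$$\gamma(Q^*)=c_*,\qquad q^*(x_i)=c_*w_i\ \text{ for every test outlier }i.\tag{3.3}$$

*Every candidate is accurate at the good points.* If (3.2) holds, the eigenvalues of $M_A^{-1}-I$ have gauge at most $C$. This matrix is then the sum of one matrix of operator norm at most $C\delta$ and one of Frobenius norm at most $C$. The first row and column of the former can be moved into the latter. Thus every candidate has

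$$Q=I+E_A+Z,\qquad\|E_A\|\le C\delta,\qquad\|Z\|_F\le Cr,$$

where $E_A$ has the form in Lemma 2(b) and is a function of the training half. Set $E_A=0$ for sets that violate (3.2).

Lemma 2(a) gives $\sum'e_i(Z)^2\le Cs^2$. If $J\ge p^2$, it gives the same bound for $E_A$, since $\|E_A\|_F\le Cp/\sqrt n\le Cr$.

Suppose $J<p^2$. The good points of the two halves are independent, so by the chain rule the mutual information between the training half and the good test points is at most $J$. Under the product law, apply Lemma 2(b), with $n+t$ in place of $t$, to each of the at most $2^n$ matrices $E_A$. By (3.1), simultaneously for all $A$,

$$\sum{}'e_i(E_A)^2\le C\delta^2(n+t)/p\le Cr^2.$$

In both cases, therefore,

$$\sum{}'e_i(Q)^2\le Cs^2\quad\text{for every candidate.}\tag{3.4}$$

*Flagging.* Since $r^2\le1+p$, every candidate has $|\gamma(Q)|\le C$. Consequently

$$\left|\frac{q(x_i)}{q_0(x_i)}-\frac{\gamma(Q)}{\gamma_0}\right|\le C\bigl(|e_i(Q)|+|e_i(M_{A_0}^{-1})|\bigr).$$

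At least $cn$ good test points lie weakly on each side of any test median. By (3.4), the median in Step 2 is thus within $Cs/\sqrt n$ of $\gamma(Q)/\gamma_0$. We may fix $C_3$ so that $\sum'R_i(q)^2\le C_3^2s^2$ for every candidate.

A set $F$ flagged in Step 3 then contains at most $\eta|F|$ good points. The flagged sets are disjoint, which proves (a).

When Step 3 stops, for every $k$ fewer than $k$ unflagged points have $R_i(q^*)\ge C_3s/\sqrt{\eta k}$. By (3.3) and the bound on the median, for $1\le k\le n$,

$$\text{fewer than }k\text{ unflagged test outliers have }\ \frac{\gamma_0w_i}{q_0(x_i)}>1+\frac{Cs}{\sqrt k}.\tag{3.5}$$

By (3.4) for $q_0$, and the bounds on $q_0(x_i)/w_i$,

$$\text{fewer than }k\text{ good test points have }\ \max\Bigl\{\frac{\gamma_0w_i}{q_0(x_i)},\frac{q_0(x_i)}{\gamma_0w_i}\Bigr\}>1+\frac{Cs}{\sqrt k}.\tag{3.6}$$

*Scaling.* Chebyshev's and Markov's inequalities show that, with high probability, all but a small fraction of the good points have $|w_i-p-1|\le C\sqrt p$. Take $k$ in (3.6) to be a small multiple of $n$. Then on each side of the median of $q_0$ there is a good point for which $q_0(x_i)/\{\gamma_0(p+1)\}$ and its reciprocal are at most $1+Cp^{-1/2}+Csn^{-1/2}$. Here we used $s^2\le Cn$. The same bound therefore holds for the median. Combining it with (3.5) and (3.6), with $\lceil k/4\rceil$ in place of $k$, proves (b). □

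### 3.2. *Proof of Theorem 1(i)*

Take any sequence of models, and first fix $\eta$. Since

$$ps^2/n\le\Lambda+1/p+p/n\to0,$$

we can choose $k=o(n)$ with $s/\sqrt k=o(p^{-1/2})$. Work on the event of Theorem 2. In each half, apart from $o(n)$ points, (3.5) and (3.6) give

$$q_0(x_i)=\gamma_0w_i\{1+o(p^{-1/2})\}\ \text{ at good points},$$

$$q_0(x_i)\ge\gamma_0w_i\{1-o(p^{-1/2})\}\ \text{ at unflagged outliers}.$$

In each half, the empirical distribution of the good $z_i$ tends to $\Phi$, and the outlier fraction is at most $\varepsilon+o_P(1)$. Hence

$$\operatorname{med}_jq_0(x_j)=\gamma_0(p+1+\theta\sqrt{2p}),\qquad|\theta|\le\beta+o_P(1).$$

Put $\hat z_i=(\hat w_i-p-1)/\sqrt{2p}$. Apart from $o(n)$ points, good points with $z_i\le a$ have $\hat z_i\le a+\beta+o_P(1)$, and unflagged points with $z_i\ge b$ have $\hat z_i\ge b-\beta-o_P(1)$.

Use the cutoff $(a+b)/2$. The expected fraction of errors is then at most $2\eta+o(1)$. Without outliers nothing is flagged and $\theta=o_P(1)$, which gives the stated rejection probability. Letting $\eta$ tend to zero sufficiently slowly with $p$ completes the proof. □

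## 4. Outliers that no rule can reject

The next theorem constructs contaminated samples that have exactly the distribution of clean ones, once the covariance matrix is given a suitable prior. We write $W_p(\nu,\Psi)$ for the Wishart distribution and use its standard properties [Muirhead (1982), Chapter 3].

THEOREM 3. *Fix $\varepsilon<1/2$ and $\alpha<1$. There are $c,C>0$, depending only on $\alpha$, with the following property. Suppose that $p\to\infty$, $K/p\to\infty$, $K\le\varepsilon n$ and*

$$\tau_0=p\sqrt{J_*/(nK)}\ge C\sqrt p.$$

*Consider any rule whose expected rejected fraction is at most $\alpha$ for every uncontaminated normal model. For all large $p$ there is a model in $\mathcal P(\varepsilon,J)$, with $K$ outliers, under which the expected number of accepted outliers with $D_i\ge p+c\tau_0$ is at least $(1-\alpha)K/2$.*

When $n\le J_*$, $\tau_0$ has the same order as the term $psK^{-1/2}$ that comes from Theorem 2.

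PROOF. Put

$$N=n-K,\quad L=\frac{12}{1-\alpha},\quad\ell=\Bigl\lceil\frac{Lp^2}{J_*}\Bigr\rceil,\quad\nu=p+\ell N,\quad\tau=\frac{p^2}{\sqrt{\nu K}}.$$

Then $K\le\nu\le2\ell n$, and $\tau\ge\tau_0/\sqrt{2(L+1)}$.

*The first explanation.* Draw $\Omega_0\sim W_p(p,I)$. Given $\Omega_0$, let $Y=(y_1,\dots,y_{\ell N})$ be independent $N(0,\Omega_0^{-1})$ vectors. Let $G$ be an independent $K\times p$ standard normal matrix with rows $g_i^\top$, and put $o_i=\Omega_0^{-1/2}g_i$.

The sample consists of $o_1,\dots,o_K$, in random positions, together with $y_1,\dots,y_N$. Given $\Omega_0$, it is an uncontaminated normal sample, independent of the positions. The rule therefore accepts at least $(1-\alpha)K$ of the $o_i$ in expectation.

*The second explanation.* Write $G^\top G=SS^\top$, with $S$ lower triangular. By Bartlett's decomposition the entries of $S$ are independent, with $S_{jj}\sim\chi_{K-j+1}$ and standard normal entries below the diagonal. Define a lower triangular $T$ by

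$$T_{jj}\sim\chi_{\nu-j+1},\qquad T_{jl}=(S_{jl}+\zeta_{jl})/\sqrt2\quad(l<j),$$

where the $T_{jj}$ and the standard normal $\zeta_{jl}$ are new independent variables. Then $U=TT^\top\sim W_p(\nu,I)$. Writing $\mathcal I$ for mutual information,

$$\mathcal I(G;U)\le\tfrac14p(p-1)\ln2\le p^2.\tag{4.1}$$

Let $B=I+\sum_{j\le\ell N}y_jy_j^\top$ and $H=\Omega_0^{1/2}B\Omega_0^{1/2}$. Then $H\sim W_p(\nu,I)$, independently of $(G,U)$. Define

$$\Omega_1=\Omega_0^{1/2}H^{-1/2}UH^{-1/2}\Omega_0^{1/2}.$$

Given $(\Omega_0,Y)$, this has law $W_p(\nu,B^{-1})$, which is the posterior law of $\Omega_0$ given $Y$. Thus $(\Omega_1,Y)$ has the same law as $(\Omega_0,Y)$.

Given $\Omega_1$, we may therefore regard $y_1,\dots,y_N$ as good $N(0,\Omega_1^{-1})$ points and the $o_i$ as outliers. Their squared distances are

$$D_i=g_i^\top H^{-1/2}UH^{-1/2}g_i.\tag{4.2}$$

*The distances.* Put $R=(H/\nu)^{-1/2}$, $A_1=U/\nu-I$ and $A_2=G^\top G/K-I$. The average of (4.2) is

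$$\bar D=\operatorname{tr}R^2+\operatorname{tr}R^2A_1+\operatorname{tr}R^2A_2+\operatorname{tr}RA_1RA_2.\tag{4.3}$$

Since $p/K\to0$, the matrices $R-I$, $A_1$ and $A_2$ are $o_P(1)$ in operator norm. The first term of (4.3) is at least $p^2\nu/\operatorname{tr}H=p+O_P(1)$. Given $R$, the next two have mean zero and variance at most $2\|R^2\|_F^2/K=o_P(1)$.

For the last term, let $T_-$ and $S_-$ be the strictly lower triangular parts of $T$ and $S$, and write $T=\sqrt\nu I+Z$. Then $\|Z\|=O_P(\sqrt p)$ and $\|Z\|_F=O_P(p)$. The diagonal of $Z$ has expected squared norm at most $p(2+p^2/\nu)=o(p^2)$. Hence, in Frobenius norm,

$$\sqrt\nu A_1=Z+Z^\top+ZZ^\top/\sqrt\nu=T_-+T_-^\top+o_P(p).$$

Likewise $\sqrt KA_2=S_-+S_-^\top+o_P(p)$. The law of large numbers now gives

$$\operatorname{tr}RA_1RA_2=\frac{2\sum_{l<j}T_{jl}S_{jl}+o_P(p^2)}{\sqrt{\nu K}}=\{2^{-1/2}+o_P(1)\}\tau.$$

Thus $\bar D\ge p+0.7\tau$ with probability tending to one.

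Given $(S,T,R)$, we have $g_i=Sv$, where $v$ consists of $p$ coordinates of a uniform unit vector in $\mathbb R^K$. So $D_i$ has conditional mean $\bar D$, and conditional variance at most

$$2\|S^\top R(I+A_1)RS\|_F^2/K^2=2p\{1+o_P(1)\}.$$

For large $C$ and $p$, Chebyshev's inequality gives

$$\Pr(D_i<p+\tau/2)\le75p/\tau^2+o(1)\le(1-\alpha)/4.\tag{4.4}$$

We also need an upper bound on the mean. We have $\mathrm E\operatorname{tr}R^2=p\nu/(\nu-p-1)$ and

$$\mathrm E\bigl(\|R^{1/2}A_1R^{1/2}\|_F^2\mid R\bigr)=\{(\operatorname{tr}R)^2+\operatorname{tr}R^2\}/\nu\le(p+1)\operatorname{tr}R^2/\nu.$$

The same holds for $A_2$ with $K$ in place of $\nu$. The Cauchy–Schwarz inequality in (4.3) gives $\mathrm ED_i-p\le4\tau$ for large $p$.

*The information.* Let $O=(o_1,\dots,o_K)$. The information $\mathcal I(Y;O\mid\Omega_1)$ is at most the expected Kullback–Leibler divergence of the law of $O$ given $(Y,\Omega_0,\Omega_1)$ from $N(0,\Omega_1^{-1})^{\otimes K}$. Under that conditioning, $G$ has its conditional law given $U$. Inserting the density of $N(0,\Omega_0^{-1})^{\otimes K}$ shows that the expected divergence equals

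$$\mathcal I(G;U)+\tfrac K2\,\mathrm E(\ln|\Omega_0|-\ln|\Omega_1|)+\tfrac K2(\mathrm ED_1-p).$$

The middle term is zero, because $\Omega_0$ and $\Omega_1$ have the same law. By (4.1), the total is at most $p^2+2K\tau\le3p^2$.

Now divide $Y$ into $\ell$ blocks of size $N$. Given $\Omega_1$, the blocks are independent, and they enter the construction symmetrically. Mutual information is superadditive over independent arguments, so

$$\mathcal I(y_1,\dots,y_N;O\mid\Omega_1)\le3p^2/\ell\le3J_*/L.$$

By Markov's inequality, the model obtained by conditioning on $\Omega_1$ and the positions belongs to $\mathcal P(\varepsilon,J)$, except with probability at most $(1-\alpha)/4$.

Subtract this probability and (4.4) from the acceptance probability $1-\alpha$. An average over members of $\mathcal P(\varepsilon,J)$ then has at least $(1-\alpha)K/2$ accepted outliers with $D_i\ge p+\tau/2$, and so some member does. □

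PROOF OF THEOREM 1(iii). Pass to a subsequence along which either $n/p$ is bounded, or $n/p\to\infty$ and $pJ_*/n^2\ge c_1>0$.

In the second case, a separating rule eventually satisfies the assumption of Theorem 3 with $\alpha=1-\Phi(a)/2$. Take $K=\lfloor\kappa n\rfloor$, with $0<\kappa<\varepsilon$. Then $\tau_0^2\ge c_1p/\kappa$. For small $\kappa$ the theorem applies, and $c\tau_0\ge b\sqrt{2p}$. A fixed fraction of the sample is masked, which is a contradiction.

In the first case no outliers are needed. Let $\mu=0$ and $\Sigma^{-1}\sim W_p(p,I)$. The posterior law of $\Sigma^{-1}$ is $W_p(\nu,B^{-1})$, with $\nu=n+p$ and $B=I+\sum x_jx_j^\top$. Thus $D_i=h_i\xi_i$, where $h_i=x_i^\top B^{-1}x_i$ and $\xi_i\sim\chi^2_\nu$ is independent of the data.

Marginally $D_i\sim\chi^2_p$, so $\nu h_i=p+O_P(\sqrt p)$. Hence $|\nu h_i-p|\le C\sqrt p$ with probability at least $1/2$. On that event, since $\nu\le Cp$, the central limit theorem for $\xi_i$ shows that $z_i\le a$ and $z_i\ge b$ both have posterior probability bounded away from zero. Either decision about point $i$ is then wrong with probability bounded away from zero. □

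PROOF OF THEOREM 1(ii). We adapt the two-point argument of Huber (1964). Choose $b-a<t<2\beta$. Let $f_0$ and $f_1$ be the densities of $N(0,I)$ and $N(0,\sigma^2I)$, where $\sigma^{-2}=1+t\sqrt{2/p}$. With $z=(|x|^2-p)/\sqrt{2p}$,

$$\ln(f_1/f_0)=-tz-t^2/2+o(1).$$

The total variation distance $v$ between them therefore tends to $2\Phi(t/2)-1<\varepsilon/(1-\varepsilon)$.

Draw an independent sample from $\max(f_0,f_1)/(1+v)$. For $j=0$ or $1$, label a point at $x$ good with probability $f_j(x)/\max(f_0(x),f_1(x))$. Given the labels, and with probability tending to one, this is a model in $\mathcal P(\varepsilon,0)$ with good density $f_j$.

Choose $b-t<a'<a$, and let $\mathcal S$ be the shell $a'\le z\le a$. For large $p$, its points have $z_i\le a$ when $j=0$ and $z_i\ge b$ when $j=1$. A rejected point in $\mathcal S$ is swamped under $j=0$ if it is labeled good, and an accepted one is masked under $j=1$. The two expected error counts add to at least

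$$\frac n{1+v}\int_{\mathcal S}f_0-o(n),$$

which is of order $n$. □

## 5. An example

The effect of dependence is plain when $n/p$ is a large constant. If the outliers are independent of the good data, Theorem 2 rejects all but $p$ of the points beyond $p+O(\sqrt p)$, with probability at least $1-\eta$.

Suppose instead that the outliers are fabricated by simulation from the posterior predictive distribution given the $N$ good points. This is the construction of Theorem 3 with $\ell=1$ and with $U$ independent of $G$. It uses no knowledge of the true parameters. By (4.2), with three independent chi-squared variables,

$$D_i\overset d=\frac{\chi^2_p\,\chi^2_{N+p}}{\chi^2_{N+1}}=kp+O_P(\sqrt p),\qquad k=1+p/N.$$

Averaged over the prior, every rule accepts these points exactly as often as it accepts clean ones. Yet the logarithm of the null probability of such a distance is asymptotic to $0.5p(\ln k-k+1)$.

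This is the form of the exponential law that Rocke (1996, Theorem 1) found for $S$-estimators with a fixed $\rho$ function. For those estimators it results from the choice of $\rho$. With dependent outliers and $n$ proportional to $p$, points this improbable are accepted by every rule that keeps a fixed fraction of clean data.

## 6. Conclusion

For normal good data and a fixed contamination bound below one half, almost all points can be classified at the $\chi^2$ cutoff exactly when $\Lambda\to0$. The necessary sample size rises from order $p$ to order $p^{3/2}$ as the information that the outliers carry about the good data rises from order $p$ to order $p^2$. Above the threshold, the unknown covariance matrix costs nothing in resolution.

The rule given here searches over all subsets, and its constants have not been optimized. The statistical query bounds of Diakonikolas, Kane and Stewart (2017) suggest that polynomial time rules may need order $p^2$ observations, but no computational claim is proved here.

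## APPENDIX

We use Gaussian and spherical concentration and the Gaussian Poincaré inequality in their standard forms [Boucheron, Lugosi and Massart (2013)].

PROOF OF LEMMA 1. Fix $A$, of size $N\ge cn$, with mean $\bar x$ and covariance matrix $S_A$. Then

$$M_A=L\operatorname{diag}(1,S_A)L^\top,\qquad L=\begin{pmatrix}1&0\\ \bar x&I\end{pmatrix},$$

and so $\Delta(M_A,I)\le\Delta(\operatorname{diag}(1,S_A),I)+\Delta(LL^\top,I)$.

Except with probability $e^{-2n}$, we have $|\bar x|\le C$. At most two eigenvalues of $LL^\top$ differ from one, and they lie between $(1+|\bar x|)^{-2}$ and $(1+|\bar x|)^2$. The second term is therefore at most $C$.

Write $S_A=\Gamma^\top\Gamma/N$, with $\Gamma$ a standard normal $(N-1)\times p$ matrix. With probability at least $1/2$, all singular values of $\Gamma$ are within $3\sqrt p$ of $\sqrt N$. By Gaussian concentration, except with probability $e^{-2n}$, $\Gamma$ is within Frobenius distance $2\sqrt n$ of a matrix with this property. By Mirsky's inequality, the singular values $\sigma_j$ of $\Gamma/\sqrt N$ then satisfy

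$$\sigma_j=1+y_j+z_j,\qquad\|y\|_\infty\le C\delta,\qquad\|z\|_2\le C.\tag{A.1}$$

In particular $\max\sigma_j\le C$. If also $\min\sigma_j\le u$, then some point $v$ of a $(u/C)$-net of the unit sphere has $|\Gamma v|\le2u\sqrt N$. This has probability at most $(C/u)^p(Cu)^{N-1}$. Since $p\le(N-1)/2$, that is less than $e^{-2n}$ for a small constant $u$.

Outside these events, $|\ln\sigma_j^2|\le C|\sigma_j-1|$, and (A.1) bounds the first term by $C$. A union bound over at most $2^n$ sets completes the proof. □

PROOF OF LEMMA 2. For (a) we use Theorem 1 of Adamczak, Litvak, Pajor and Tomczak-Jaegermann (2011), which implies the following. Let $X_1,\dots,X_N$ be independent in $\mathbb R^d$, with $N\ge d$ and $|X_i|\le C\sqrt d$. Suppose that $\langle X_i,y\rangle$ has subexponential norm at most $C$ for every unit vector $y$. Then, with probability at least $1-2e^{-c\sqrt d}$, all $y$ satisfy $\sum_i\langle X_i,y\rangle^2\le C'N|y|^2$.

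Take $X_i=p\tilde x_i\tilde x_i^\top/w_i-I_0$, in the space of symmetric matrices, so that $d=(p+1)(p+2)/2$. Add independent copies if there are fewer than $d$. We have $\langle X_i,Q\rangle=pe_i(Q)$ and $\|X_i\|_F\le2p\le3\sqrt d$.

If $\|Q\|_F=1$, then $w_ie_i(Q)$ is a quadratic polynomial in $x_i$ with mean at most $2$ in absolute value and variance at most $6$. It therefore has a uniformly subexponential tail. Also, $w_i\ge p/2$ except with probability $e^{-p/16}$, and $|pe_i(Q)|\le2p$ always. Hence

$$\Pr(|pe_i(Q)|>t)\le Ce^{-ct}+e^{-p/16}\,1\{t\le2p\}\le C'e^{-c't}.$$

The cited result gives $p^2\sum'e_i(Q)^2\le C(n+p^2)\|Q\|_F^2$, which is (a).

For (b), let $u_i=x_i/|x_i|$. Then $|e_i(Q)|\le|u_i^\top Eu_i-\operatorname{tr}E/p|$. The function $u^\top Eu$ has mean $\operatorname{tr}E/p$ and Lipschitz constant at most $2\|E\|$ on the sphere. Thus

$$\mathrm E\exp\{cp\,e_i(Q)^2/\|E\|^2\}\le2.$$

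Independence and Markov's inequality give (b). □

PROOF OF LEMMA 3. Write $S=\Gamma^\top\Gamma/N$ as above. Rotation invariance gives $\mathrm Ef(S)=c_*I_0$. Clearly $c_*\le e^{C_1}$, and Lemma 1 gives $c_*\ge e^{-C_1}/2$.

The function $h(u)=1/\max(u^2,e^{-C_1})$ is even and Lipschitz, and $f(S)$ is the upper left block of

$$h\left(N^{-1/2}\begin{pmatrix}0&\Gamma^\top\\ \Gamma&0\end{pmatrix}\right).$$

A Lipschitz function of a real variable, applied to symmetric matrices, has the same Lipschitz constant in Frobenius norm. Hence $\Gamma\mapsto f(S)$ has Lipschitz constant at most $C/\sqrt n$.

Apply the Poincaré inequality to each coordinate in an orthonormal basis of $V$. This gives $\mathrm E\|\Pi_V(f(S)-c_*I_0)\|_F^2\le Cd/n$. Gaussian concentration of this norm about its mean completes the proof. □
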